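# The signless Laplacian metric of the ZZ feature map from bit-flip probabilities: a first-order proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Tekeli (2026) proved that at small bandwidth the fidelity kernel of the one-layer ZZ feature map has the metric $M=I+\pi^2Q$, where $Q$ is the signless Laplacian of the entanglement graph. That proof averages a phase over sign vectors, expands the average to second order, and evaluates its moments with parity functions. We give a proof that needs only the first-order expansion of an exponential and the fact that probabilities sum to one. The quantity $1-K$ is the probability that some qubit is flipped when one encoding circuit is followed by the inverse of the other. To first order, each gate flips its own set of qubits, so this probability is the sum of the squared gate angles. The vertices contribute $I$ and the edges contribute $\pi^2Q$. We recover the theorem for every graph with the original error term, together with the Gaussian surrogate, the fourth-order error under the unshifted convention, and the Fubini–Study formula at every depth. No earlier result is used in the proofs.

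## I. INTRODUCTION

A fidelity kernel compares two inputs through the squared overlap of the quantum states that encode them (Havlíček et al., 2019; Schuld & Killoran, 2019). How well it generalises depends strongly on the bandwidth, the factor by which inputs are scaled before encoding (Shaydulin & Wild, 2022; Canatar et al., 2023). Flórez-Ablan, Roth, and Schnabel (2025) found that tuned quantum kernels behave much like radial basis function kernels. Haug, Self, and Kim (2023) describe the small-bandwidth kernel as a Gaussian weighted by the quantum Fisher information metric.

Tekeli (2026) computed this metric for the ZZ feature map and obtained $I+\pi^2Q$. His argument writes the overlap as an average over $2^k$ sign vectors and splits the phase by powers of the bandwidth. It expands the average to second order, shows that two first moments vanish, evaluates a second moment by the orthonormality of parity functions, and squares the modulus. The unshifted phase convention takes a further moment calculation, and deeper circuits take a seven-step appendix.

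Toufah, Kadim, and El Hafidi (2026) extend the formula to three-body phases. They state the intermediate expansion that appears below as (7), and justify it by the same orthonormality and vanishing mean, citing the general expansion in Haug et al. (2023). Tripathy et al. (2026) express the metric of a general re-uploading circuit as a covariance of generators. Specialising such a formula is quick, but the formula must be proved first and the covariances evaluated afterwards.

Our argument combines two familiar ideas. The first is that Hadamard gates turn a diagonal circuit into a product of commuting bit-flip rotations, the X-program of Shepherd and Bremner (2009); Armengol and Bowles (2025) compare such circuits with classical random bit flips. The second is that the probability of leaving a state can be found from first-order transition amplitudes. This is the method of time-dependent perturbation theory (Dirac, 1927), and it underlies the usual formulas for the metric on quantum states and for fidelity susceptibility (Provost & Vallee, 1980; Gu, 2010). We claim neither idea as new, and Propositions 1–3 below are Tekeli's statements, with his numbering.

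This paper contributes the following.

1. A first-order proof of the closed-form metric. The matrix $I+\pi^2Q$ is read from the coefficients of one vector, with no averages, moments or cancellations.

2. Short proofs of the companion statements. The fourth-order error under the unshifted convention follows from a symmetry, and the result for arbitrary depth follows from one projection identity.

Section II contains the proofs. Section III records two by-products. Section IV compares the argument with the earlier ones, Section V gives its limitations, and Section VI concludes.

## II. METHODS

### A. Setup and notation

Let $G=(V,E)$ be a simple graph on $V=\{1,\dots,k\}$, with one qubit at each vertex. Its signless Laplacian $Q$ is the sum of its degree and adjacency matrices (Cvetković, Rowlinson, & Simić, 2007), so

$$\mathbf u^\top Q\,\mathbf u=\sum_{i\in V}\deg(i)\,u_i^2+2\sum_{\{i,j\}\in E}u_iu_j=\sum_{\{i,j\}\in E}(u_i+u_j)^2. \tag{1}$$

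For $S\subseteq V$, write $|S\rangle$ for the computational basis state with ones exactly on $S$. Let $X_S$ and $Z_S$ be the products of the Pauli matrices $X_i$ and $Z_i$ over $i\in S$, and put $\mathsf H=H^{\otimes k}$. Then $X_S|\varnothing\rangle=|S\rangle$ and $\mathsf HZ_S\mathsf H=X_S$.

Let $\mathcal S$ consist of the singletons $\{i\}$ and the edges $\{i,j\}$. These are distinct non-empty sets. One layer of the feature map is

$$U(\mathbf y)=\exp\Big(-i\sum_{S\in\mathcal S}\varphi_S(\mathbf y)Z_S\Big)\mathsf H. \tag{2}$$

Here $\varphi_{\{i\}}=y_i$, and the pair phase follows one of two conventions:

$$\varphi_{\{i,j\}}=(\pi-y_i)(\pi-y_j)\quad\text{(ZZ)},\qquad \varphi_{\{i,j\}}=y_iy_j\quad\text{(IQP)}. \tag{3}$$

At depth $L$ and bandwidth $s>0$, the encoded state and the kernel are

$$|\phi(\mathbf y)\rangle=U(\mathbf y)^L|\varnothing\rangle,\qquad K(\mathbf x,\mathbf x')=|\langle\phi(s\mathbf x')|\phi(s\mathbf x)\rangle|^2. \tag{4}$$

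Throughout, $\mathbf u=\mathbf x-\mathbf x'$. Error terms refer to $s\to0$ with $G$ and $L$ fixed, and are uniform for $\mathbf x,\mathbf x'$ in any bounded set. For vectors and matrices they are meant in norm.

### B. The small-bandwidth expansion for a single layer

**Proposition 1 (Induced metric).** *For every graph $G$, the one-layer kernel under the ZZ convention satisfies*

$$1-K(\mathbf x,\mathbf x')=s^2\,\mathbf u^\top M\mathbf u+\mathcal O(s^3),\qquad M=I+\pi^2Q.$$

*Proof.* The differences $\theta_S=\varphi_S(s\mathbf x)-\varphi_S(s\mathbf x')$ of the gate angles are

$$\theta_{\{i\}}=su_i,\qquad \theta_{\{i,j\}}=-\pi s(u_i+u_j)+s^2(x_ix_j-x_i'x_j'). \tag{5}$$

Since the $Z_S$ commute and $\mathsf HZ_S\mathsf H=X_S$,

$$U(s\mathbf x')^\dagger U(s\mathbf x)|\varnothing\rangle=e^{-i\sum_S\theta_SX_S}|\varnothing\rangle=|\varnothing\rangle-i\sum_{S\in\mathcal S}\theta_S|S\rangle+\mathcal O(\|\theta\|^2). \tag{6}$$

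This is a unit vector, and its coefficient on $|\varnothing\rangle$ has squared modulus $K$. The squared moduli of its other coefficients therefore add up to

$$1-K=\sum_{S\in\mathcal S}\theta_S^2+\mathcal O(\|\theta\|^3). \tag{7}$$

By (5) and (1), the right-hand side is $s^2(\mathbf u^\top\mathbf u+\pi^2\,\mathbf u^\top Q\mathbf u)+\mathcal O(s^3)$. ■

This is the whole proof of the main theorem. Equation (1) also shows that $M\succcurlyeq I$, so $M$ is a Mahalanobis metric for every graph.

**Proposition 2 (Convention dependence).** *For every graph $G$, the one-layer kernel under the IQP convention satisfies*

$$1-K(\mathbf x,\mathbf x')=s^2\|\mathbf u\|^2+\mathcal O(s^4).$$

*Proof.* The derivation of (7) applies to the smooth function $K=|\langle\varnothing|e^{-i\sum_S\theta_SX_S}|\varnothing\rangle|^2$ of arbitrary real angles $\theta$. The matrices $X_S$ are real, so replacing $\theta$ by $-\theta$ only conjugates the amplitude. Thus $K$ is even in $\theta$ and has no cubic Taylor terms, and (7) improves to

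$$1-K=\|\theta\|^2+\mathcal O(\|\theta\|^4). \tag{8}$$

Under the IQP convention $\theta_{\{i\}}=su_i$ and $\theta_{\{i,j\}}=\mathcal O(s^2)$, so $\|\theta\|^2=s^2\|\mathbf u\|^2+\mathcal O(s^4)$. ■

**Remark 1 (Tightness).** Equation (8) holds under both conventions. Substituting (5) gives the next term for the ZZ convention:

$$1-K=s^2\mathbf u^\top M\mathbf u-2\pi s^3\sum_{\{i,j\}\in E}(u_i+u_j)(x_ix_j-x_i'x_j')+\mathcal O(s^4).$$

At $\mathbf x=(1,\dots,1)$ and $\mathbf x'=\mathbf 0$ the cubic coefficient is $-4\pi|E|$. The error order in Proposition 1 is therefore sharp whenever $G$ has an edge.

### C. The classical surrogate

**Corollary 1 (Gaussian surrogate).** *In the setting of Proposition 1, the kernel $K_{\rm twin}=\exp(-s^2\mathbf u^\top M\mathbf u)$ satisfies $K-K_{\rm twin}=\mathcal O(s^3)$.*

*Proof.* We have $K_{\rm twin}=1-s^2\mathbf u^\top M\mathbf u+\mathcal O(s^4)$. Compare this with Proposition 1. ■

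### D. Deeper circuits

At any depth, $1-K$ is still the squared length of the part of one state orthogonal to the other. A first-order expansion is therefore enough here too. Define

$$P_{\mathbf y}=I-|\phi(\mathbf y)\rangle\langle\phi(\mathbf y)|,\qquad |w(\mathbf x)\rangle=\sum_jx_j\,|\partial_j\phi(\mathbf 0)\rangle .$$

**Proposition 3 (Persistence of the quadratic form).** *For every graph, every depth $L$ and either convention, $|\phi(s\mathbf x)\rangle=|\phi(\mathbf 0)\rangle+s|w(\mathbf x)\rangle+\mathcal O(s^2)$ and*

$$1-K(\mathbf x,\mathbf x')=s^2\big\|P_{\mathbf 0}|w(\mathbf u)\rangle\big\|^2+\mathcal O(s^3)=s^2\,\mathbf u^\top M_L\mathbf u+\mathcal O(s^3).$$

*Here $(M_L)_{ij}=\operatorname{Re}\langle\partial_i\phi(\mathbf 0)|P_{\mathbf 0}|\partial_j\phi(\mathbf 0)\rangle$, which is by definition the pullback of the Fubini–Study metric at $\mathbf y=\mathbf 0$.*

*Proof.* The map $\phi$ is smooth, so the first claim is Taylor's theorem. By Pythagoras, $1-K$ is the squared norm of $P_{s\mathbf x'}|\phi(s\mathbf x)\rangle$. Since $P_{s\mathbf x'}$ annihilates $|\phi(s\mathbf x')\rangle$,

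$$P_{s\mathbf x'}|\phi(s\mathbf x)\rangle=P_{s\mathbf x'}\big(|\phi(s\mathbf x)\rangle-|\phi(s\mathbf x')\rangle\big)=\big(P_{\mathbf 0}+\mathcal O(s)\big)\big(s|w(\mathbf u)\rangle+\mathcal O(s^2)\big).$$

Take squared norms and expand $w(\mathbf u)$ in the real coordinates $u_j$. ■

## III. RESULTS

The proofs above are complete as they stand. They also yield two statements that go slightly beyond Propositions 1–3.

### A. An explicit remainder

**Corollary 2 (Bound at every bandwidth).** *For one layer, either convention and every $s$,*

$$\Big|\sqrt{1-K}-\|\theta\|\Big|\le\tfrac12\|\theta\|_1\|\theta\|,\qquad\text{where }\|\theta\|_1=\sum_S|\theta_S|.$$

*Proof.* The Hermitian matrix $T=\sum_S\theta_SX_S$ satisfies $\|T\|\le\|\theta\|_1$ and $\|T|\varnothing\rangle\|=\|\theta\|$. For real $t$ we have $|e^{-it}-1+it|\le t^2/2$. By the spectral theorem, the remainder in (6) has norm at most $\frac12\|T^2|\varnothing\rangle\|\le\frac12\|\theta\|_1\|\theta\|$. Delete the $|\varnothing\rangle$ coordinate in (6) and apply the triangle inequality. ■

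### B. Depth and phase convention

Tekeli (2026, Table II) observed numerically that the IQP metric remains isotropic at depths two and three. Counting bit flips proves this at every depth and supplies the constant.

**Corollary 3 (Isotropy at every depth).** *Under the IQP convention, $M_L=\lceil L/2\rceil^2I$ for every graph.*

*Proof.* The pair phases and their gradients vanish at $\mathbf 0$, so $U(\mathbf 0)=\mathsf H$. With $\Gamma=\sum_ju_jZ_j$, the product rule and $\mathsf H^2=I$ give

$$\mathsf H^L|\phi(\mathbf 0)\rangle=|\varnothing\rangle,\qquad \mathsf H^L|w(\mathbf u)\rangle=-i\sum_{\ell=1}^L\mathsf H^\ell\,\Gamma\,\mathsf H^\ell|\varnothing\rangle .$$

For even $\ell$ the summand is a multiple of $|\varnothing\rangle$, which the projection removes. For each of the $\lceil L/2\rceil$ odd values of $\ell$ it equals $\sum_ju_j|\{j\}\rangle$. Hence $\|P_{\mathbf 0}|w(\mathbf u)\rangle\|^2=\lceil L/2\rceil^2\|\mathbf u\|^2$. ■

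## IV. DISCUSSION

### A. Why first order is enough

The amplitude for returning to $|\varnothing\rangle$ is close to one. To find its squared modulus through order $s^2$, one must compute its second-order term and check that nothing else contributes. The other amplitudes are all $\mathcal O(s)$, so their linear terms already determine their squared moduli through order $s^2$. Summing those instead removes the second-order calculation. Table I lists the savings.

***Table I.*** *What the two proofs require.*

| | Tekeli (2026) | This paper |
|---|---|---|
| Quantity computed | The overlap, then its squared modulus | $1-K$, as a sum of squares |
| Expansion of the exponential | Second order | First order |
| Auxiliary objects | An average over sign vectors, parity functions, two phase polynomials | The bit flips $X_S$ |
| Facts checked for Proposition 1 | Two first moments and one second moment | Distinct sets label distinct basis states |
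| Proposition 2 | A new expansion and a vanishing cross moment | $K$ is even in $\theta$ |
| Proposition 3 | Seven steps, with second-order state corrections cancelled by normalisation | One projection identity |

### B. Nothing is delegated to a general theorem

The Hadamard transform carries the parity functions to the computational basis. The orthogonality used by Tekeli (2026) and by Toufah et al. (2026) is therefore still present in (7), where it is simply the orthogonality of different bit strings. The second-order expansion has no counterpart in our proof. Nor does Proposition 1 rely on the relation between fidelity and the Fubini–Study or Fisher metric, which we prove separately as Proposition 3.

The argument also explains the form of $M$. Each vertex and each edge produces its own measurement outcome and contributes the square of its own angle. The Laplacian is signless because the edge angle responds to $u_i+u_j$. Without the shift by $\pi$, that angle is $\mathcal O(s^2)$, so the edges do not affect the metric.

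## V. LIMITATIONS

**The gain is in the proof.** Propositions 1–3 and Corollary 1 are due to Tekeli (2026), and expansion (7) is stated by Toufah et al. (2026). Our contribution is the more economical derivation.

**The constants depend on the circuit.** As in the original statements, the error terms are not uniform in the graph or the depth. Corollary 2 makes the dependence explicit for one layer.

**Deeper ZZ circuits are not evaluated.** For $L\ge2$ under the ZZ convention, Proposition 3 identifies $M_L$ but does not reduce it to graph data. Toufah et al. (2026) give a covariance formula for $L=2$.

**The empirical findings are not revisited.** Nothing here bears on the regression benchmarks in Tekeli (2026).

## VI. CONCLUSIONS

For the one-layer ZZ feature map, $1-K$ is the probability of a bit flip, and to leading order this probability is a sum of squared angles, one for each vertex and one for each edge. That sum is $s^2\mathbf u^\top(I+\pi^2Q)\mathbf u+\mathcal O(s^3)$. A sign symmetry gives the sharper error for the unshifted convention, and the same use of the orthogonal component gives the metric at every depth.
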